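\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\def\expit{{\rm expit}}
\def\T{{\rm T}}
\def\M{\mathcal M}
\def\V{\mathcal V}

\title{\bf Verifiable identification of turnout under nonignorable nonresponse using re-randomized callbacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Corrections for nonignorable nonresponse extrapolate from respondents to nonrespondents through a model that the data cannot confirm.
We show that this extrapolation becomes verifiable when the contact protocol, such as the size of an incentive, is randomized afresh at each of two calls.
We assume that each person's response probabilities are stable across the calls, and leave their functional form, their heterogeneity and their dependence on the outcome unrestricted.
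A single function $\Lambda$ of the observed-data distribution then governs the problem.
Under positivity, turnout is identified if and only if $\Lambda(0)=0$, and at every population the shortest uniformly valid confidence interval has length of order $\Lambda(n^{-1/2})$.
We prove that $\Lambda(0)=0$ for a broad class of latent-variable response models, however narrow the range of a continuous incentive, and that the analyst need not assume any of these models.
For logistic responses, identification persists under unknown call and carry-over effects.
In contrast, no number of calls suffices in general if the protocol is randomized only once.
We also give an explicit confidence interval with finite-sample coverage and a sensitivity analysis that is sharp up to constants.
\end{abstract}

\section{Introduction}

Election surveys report more voters than the official count, in part because nonvoters are harder to interview.
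When participation depends on the answer itself, the data are missing not at random (MNAR).
Without further assumptions, turnout is then known only up to an interval as wide as the nonresponse rate (Manski, 1989).
Any method that narrows this interval makes a claim about people who were never observed, and the central difficulty is to know whether that claim is right.

Two sources of information have been used.
The first is callback data, which record the attempt at which each person responded (Politz and Simmons, 1949; Alho, 1990; Peress, 2010; Kim and Im, 2014; Wang et al., 2026).
Miao et al.\ (2025) obtained nonparametric identification under stableness of resistance (SOR), which equates the odds ratios between outcome and response at two calls.
Li et al.\ (2025) extended this to missing covariates by using a census, and applied it to turnout.
The second source is a randomized response instrument (Bailey, 2024, 2025).
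Instruments and reminders have also been studied in threshold models of participation, where they give bounds, or point estimates after a functional-form extrapolation (Behaghel et al., 2015; Harris et al., 2024; Dutz et al., 2026).

Li et al.\ (2025) motivate SOR by a stable unmeasured trait, such as interest in politics.
They point out that SOR only approximates this mechanism and can fail under unobserved heterogeneity, and they propose combining callbacks with instruments as future work.
With unrestricted heterogeneity, the available results stop short of point identification.
Finitely many identical attempts identify only finitely many moments of the individual response probability (Link, 2003; Greenshtein and Ritov, 2026).
For stable individual choice probabilities under a varying instrument, de Paula and Tamer (2026) obtain moments from short panels, and use long panels to recover the latent distribution.

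This article shows that two calls can be enough under arbitrary heterogeneity, provided the instrument is randomized again at the second call.
We construct signed survey weights whose expectation is at most one for every person.
Such weights cannot compensate for missing one kind of person by overcounting another.
If they sum to the population size, they must therefore count everyone correctly, and their sum is observable.
We prove that the smallest achievable shortfall determines, up to constants, the width of the identified set.
A penalized version determines the length of the best confidence interval and the effect of violations of stableness.
The shortfall vanishes in standard latent-variable models, and no census is required.

Some ingredients are classical.
With finitely many protocols, our lower bound for a cell probability has the form of the Gallot--Kounias bound for a union of events (Gallot, 1966; Kounias, 1968).
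With one protocol it is the Cauchy--Schwarz bound behind the estimator of Chao (1987).
Our weights play the role of the bridge functions of Miao et al.\ (2018), and analytic continuation is a familiar tool for mixtures with a known kernel (Fox et al., 2012).
To our knowledge, the new results are that the bounds collapse in a model with no specified kernel, that their collapse is necessary for identification, that it survives unknown call effects, and that the same quantity characterizes optimal inference at each population.

\section{A re-randomized callback design}

A \emph{protocol} $z\in\mathcal Z$ specifies how an attempt is made, for example the incentive, the mailing and the wording of the invitation.
The survey designer chooses a distribution $\nu$ on $\mathcal Z$ and draws two independent protocols $Z_1,Z_2\sim\nu$ for each sampled unit.
The first call uses $Z_1$.
Units who do not respond receive a second call, which uses $Z_2$.
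No one is interviewed twice.

The ANES Non-Response Follow-Up study analyzed by Li et al.\ (2025) is close to this design, since it has two contact stages and a factorial experiment.
However, each address received a single experimental assignment.
Proposition~\ref{prop:once} shows that this difference is essential.
Our results thus concern the design of future surveys, and we do not reanalyze those data.

\section{Methodology}

\subsection{Model assumptions and identification}

Let $Y\in\{0,1\}$ indicate voting and let $X$ be a possibly empty vector of categorical covariates.
The pair $V=(X,Y)$ takes values in a set $\V=\V_0\cup\V_1$ of $M$ cells, where $\V_y$ contains the cells with $Y=y$.
Write $I_v=I(V=v)$ and $f(v)=E(I_v)$.
The target is $\theta=E(Y)$.
Let $R_k=1$ if the unit has responded by call $k$.
We observe $n$ independent copies of $\mathcal O=(Z_1,Z_2,R_1,R_2,R_2X,R_2Y)$.

Let $U$ collect all persistent characteristics of a unit.
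It takes values in an arbitrary measurable space and includes $V$, so the protocol does not change the answers.
By randomization, $(Z_1,Z_2)$ is independent of $U$.

\begin{assumption}[Individual stableness]\label{as:1}
For some measurable function $\pi$,
\[
P(R_1=1\mid U,Z_1,Z_2)=\pi(Z_1,U),\qquad
P(R_2=1\mid R_1=0,U,Z_1,Z_2)=\pi(Z_2,U).
\]
\end{assumption}

We call $\pi(\cdot,U)$ the unit's \emph{response curve}.
A \emph{population} $P$ is a law for $U$ together with its response probabilities, and $\M$ is the set of all populations satisfying Assumption~\ref{as:1}.
Response curves may cross, decrease, or be identically zero or one, and they may depend on $Y$ in any way.
The substantive restriction is that neither a failed attempt nor the time between calls changes a unit's curve.
Sections~\ref{sec:call} and~\ref{sec:sens} relax this restriction.

Define
\[
\mu_v(z)=E\{I_v\pi(z,U)\},\qquad \kappa_v(z,z')=E\{I_v\pi(z,U)\pi(z',U)\}.
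\]
Given $(Z_1,Z_2)=(z,z')$, Assumption~\ref{as:1} implies
\begin{equation}\label{eq:obs}
P(R_1=1,V=v)=\mu_v(z),\qquad P(R_2-R_1=1,V=v)=\mu_v(z')-\kappa_v(z,z').
\end{equation}
Knowing the observed-data distribution is therefore equivalent to knowing all $\mu_v$ and $\kappa_v$ almost everywhere.
The assumption is refutable, because each $\kappa_v$ must be symmetric and positive semidefinite.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and norm of $L^2(\nu)$, and regard $\kappa_v$ as an integral operator.
For $w\in L^2(\nu)$, put $\bar w=\langle w,1\rangle$ and $b_w(U)=\langle w,\pi(\cdot,U)\rangle$.
Consider the survey weight
\begin{equation}\label{eq:weight}
\omega(w)=(2-\bar w)\,w(Z_1)R_1+w(Z_1)w(Z_2)(R_2-R_1),
\end{equation}
which is zero for nonrespondents.
Its conditional mean is $(2-\bar w)b_w+(\bar w-b_w)b_w$, that is,
\begin{equation}\label{eq:key}
E\{\omega(w)\mid U\}=1-\{1-b_w(U)\}^2 .
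\end{equation}
One can view $w$ as a signed mixture of protocols, with response ``probability'' $b_w(U)$.
This number may exceed one.
When the mixture is applied twice, however, the ``probability'' of failing both times is a square, so no unit is overcounted.

For $\tau\ge0$, define
\begin{align}
\lambda_v(\tau)&=\inf_w\big[E\{I_v(1-b_w)^2\}+\tau\|w\|^2\big],\nonumber\\
\ell_v(\tau)&=\sup_w\big\{2\langle w,\mu_v\rangle-\langle w,\kappa_vw\rangle-\tau\|w\|^2\big\}=f(v)-\lambda_v(\tau),\label{eq:ell}
\end{align}
where the last equality follows by expanding the square.
The quantity $\ell_v(\tau)$ is observable, whereas $\lambda_v(\tau)$ in general is not.
Because the cell probabilities sum to one, the total \emph{shortfall}
\begin{equation}\label{eq:Lambda}
\Lambda(\tau)=\sum_{v\in\V}\lambda_v(\tau)=1-\sum_{v\in\V}\ell_v(\tau)
\end{equation}
is observable.

Let $\Theta(P)$ be the set of values of $\theta$ over all populations in $\M$ that have the same observed-data distribution as $P$.
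Let $\underline\theta=\sum_{v\in\V_1}\ell_v(0)$.
For $c>0$, we call $P$ \emph{$c$-regular} if $c\le\pi\le1-c$ and $f(v)\ge c$ for all $v$.

\begin{theorem}\label{thm:id}
Let $P\in\M$.
\begin{itemize}
\item[(i)] The set $\Theta(P)$ is an interval contained in $[\underline\theta,\underline\theta+\Lambda(0)]$.
If $\Lambda(0)=0$, the distribution of $(X,Y,Z_1,Z_2,R_1,R_2)$ is identified, and $f(v)=\ell_v(0)$.
\item[(ii)] If $P$ is $c$-regular, then $\Theta(P)$ has length at least $k\Lambda(0)$, where $k>0$ depends only on $c$.
This remains true if only $(c/2)$-regular alternatives are admitted.
\end{itemize}
In particular, at a $c$-regular population, turnout is identified if and only if $\Lambda(0)=0$.
\end{theorem}

All proofs are in the Supplementary Material.
The choice $w\equiv1$ gives $\omega(w)=R_2$ and recovers the worst-case bounds, so the interval in part (i) is never wider than they are.
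Part (ii) shows that no other use of the data can improve on its length by more than a constant factor, whatever the number of protocols.
If $\Lambda(0)=0$, then by \eqref{eq:key} the same weights also identify the distribution of every other questionnaire item, discrete or continuous.

The condition $\Lambda(0)=0$ is a property of the observed-data distribution alone.
It does not require any protocol to achieve a high response rate, as the next result shows.

\begin{theorem}\label{thm:analytic}
Let $P\in\M$ have response curves $\pi(z,U)=F\{A(X,z),U\}$, where $A$ is real-valued and $F(\cdot,U)$ maps $\mathbb R$ into $[0,1]$.
Suppose that
\begin{itemize}
\item[(a)] for each $x$, the distribution of $A(x,Z_1)$ has no atoms;
\item[(b)] $F(\cdot,U)$ extends holomorphically to a fixed open strip around $\mathbb R$, and its supremum modulus over each compact subset of the strip is square integrable;
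\item[(c)] every unit either has $F(a,U)\to1$ as $a\to\infty$, or is a never-responder with $F(\cdot,U)\equiv0$.
\end{itemize}
Then $\Lambda(0)$ equals the proportion of never-responders, and $\Theta(P)=[\underline\theta,\underline\theta+\Lambda(0)]$.
If there are no never-responders, the distribution of $(X,Y)$ is identified in $\M$.
\end{theorem}

\begin{example}\label{ex:links}
Let $\pi(z,U)=G\{B\,A(X,z)+C\}$, where $G$ is the inverse logit, probit or complementary log-log link.
Let $B$ be positive and bounded, and let $C\in[-\infty,\infty]$.
Each such $G$ is bounded and holomorphic on $\{|{\rm Im}\,a|<1\}$, so (b) and (c) hold for every joint law of $(B,C,X,Y)$.
Always-responders correspond to $C=\infty$.
Condition (a) holds if the incentive is uniform on an interval, however short, and $A(x,\cdot)$ is strictly monotone.
\end{example}

Conditions (a)--(c) describe the true population only.
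The analyst does not assume them and does not need to know $F$ or $A$.
The competing populations range over all of $\M$, including those with irregular curves and never-responders, and the data themselves exclude every one that has a different turnout.

This conclusion depends on the second randomization.

\begin{proposition}\label{prop:once}
Suppose that a single protocol $Z\sim\nu$ is drawn for each unit and used in each of $K\ge1$ calls, with conditional response probability $\pi(Z,U)$ at every call.
Let the true curves be $\expit\{A(z)+C\}$, where $A$ is bounded and $C$ has a positive continuous density in a voter cell and in a nonvoter cell, both of positive probability.
Then, for every $K$ and $\nu$, turnout is not identified in the model with unrestricted response curves.
\end{proposition}

\subsection{Unknown call and carry-over effects}\label{sec:call}

SOR allows the baseline response propensity to differ between calls.
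We now allow this as well, and also let the first protocol affect the second call.
In this subsection, $Z_2$ is drawn independently of $(U,Z_1)$ from a distribution with full support on an interval $\mathcal Z_2$.

\begin{assumption}[Stableness up to an unknown dose]\label{as:2}
The conditional response probabilities at the two calls are $\pi(Z_1,U)$ and $\pi_2(Z_1,Z_2,U)$, where $\pi_2$ is continuous in its second argument.
For all $x$ and all $z,\tilde z\in\mathcal Z$, there is an unknown $t\in\mathcal Z_2$ such that $\pi_2(z,t,U)=\pi(\tilde z,U)$ almost surely on $\{X=x\}$.
\end{assumption}

In words, after any first call, some second-call dose acts on people as a given first-call protocol would have.
The assumption specifies no link function and no distribution of heterogeneity.

\begin{theorem}\label{thm:call}
Suppose that the true population satisfies Assumption~\ref{as:2} with
\[
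\pi(z,U)=\expit\{A_1(X,z)+C\},\qquad \pi_2(z,t,U)=\expit\{A_2(X,z,t)+C\},
\]
for a real latent variable $C$.
For each $x$, suppose that $A_1(x,Z_1)$ has no atoms, that $C$ is nondegenerate given $X=x$, and that $P(Y=1\mid X=x,C)$ is strictly monotone on the conditional support of $C$.
Then every population that satisfies Assumption~\ref{as:2} and has the same observed-data distribution has the same distribution of $(X,Y)$.
\end{theorem}

Here Assumption~\ref{as:2} holds for the truth if $A_2(x,z,\cdot)$ is continuous and its range covers that of $A_1(x,\cdot)$.
The proof has a geometric form.
For each first protocol $z$, the shares of responding voters and responding nonvoters trace a planar curve as the second dose varies.
The curves for $z$ and $\tilde z$ meet at exactly one point, and that point reveals $\kappa_v(z,\tilde z)$.

Taking $C=\Gamma(X,Y)$, with $\Gamma(x,1)\ne\Gamma(x,0)$, gives the SOR model.
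The theorem also covers the discrete choice model that Li et al.\ (2025, Section S1.1) use to motivate SOR, in which an unmeasured factor affects voting and has the same nonzero effect at both calls.
SOR holds only approximately in that model.
Under the present design, turnout is identified exactly, for every nondegenerate distribution of the factor.

\subsection{Estimation methods}

We return to Assumption~\ref{as:1} and fix $\alpha\in(0,1/2)$.
A confidence interval is \emph{honest} if it covers $\theta$ with probability at least $1-\alpha$ at every population in $\M$.
This includes populations at which $\theta$ is not identified.

\subsubsection{The best attainable precision}

Following the benchmark of Cai et al.\ (2013), let $\mathcal L_n(P)$ be the infimum of the expected length under $P$ over all honest intervals.
The infimum includes intervals tailored to $P$.

\begin{theorem}\label{thm:opt}
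There are constants $k_1,k_2>0$, depending only on $(c,\alpha)$, such that for every design $\nu$, every $c$-regular $P\in\M$ and every $n\ge1$,
\[
k_1\Lambda(n^{-1/2})\le\mathcal L_n(P)\le k_2\Lambda(n^{-1/2}).
\]
Moreover, $\mathcal L_n(P)=O(n^{-1/2})$ if and only if each cell $v$ has a function $w_v\in L^2(\nu)$ with $b_{w_v}(U)=1$ almost surely on $\{V=v\}$.
\end{theorem}

Theorem~\ref{thm:opt} covers partial identification, slow rates and root-$n$ rates with one formula, and involves no smoothness class.
It also provides a design criterion: protocols should be chosen to make $\Lambda(n^{-1/2})$ small.

\subsubsection{A data-driven confidence interval}

Let $\nu$ be uniform on $J$ protocols, and let $\hat E$ denote the sample mean.
Put
\[
L=\log\frac{M(2J+1)}{\alpha},\qquad \delta=\Big(\frac{12JL}{n}\Big)^{1/2}+\frac{3JL}{n},
\]
and define
\begin{equation}\label{eq:ci}
\hat\ell_v=\sup_w\big[\hat E\{I_v\,\omega(w)\}-\delta(1+\|w\|^2)\big],\qquad
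{\rm CI}=\Big[\sum_{v\in\V_1}\hat\ell_v,\ 1-\sum_{v\in\V_0}\hat\ell_v\Big]\cap[0,1].
\end{equation}
Each objective is quadratic in $w$, so the computation amounts to one $J\times J$ linear system per cell.
The interval is taken to be empty if a supremum is infinite.

\begin{theorem}\label{thm:ci}
For every $P\in\M$ and every $n$, with probability at least $1-\alpha$, the interval \eqref{eq:ci} contains $\theta$ and has length at most
\[
\min\{1,\ \Lambda(2\delta)+2M\delta\}\ \le\ 39M(JL)^{1/2}\,\Lambda(n^{-1/2}).
\]
\end{theorem}

One interval thus adapts to all populations.
It is optimal up to a constant for a fixed design, and up to logarithmic factors when $J$ grows logarithmically.
If the incentive is uniform on an interval, one may group it into $J$ equal bins, which preserves Assumption~\ref{as:1}.
The bin averages of any $w$ converge to $w$ in $L^2(\nu)$.
Hence the bound $\Lambda(2\delta)+2M\delta$ for the grouped design converges to $\Lambda(0)$ of the original design whenever $J\to\infty$ and $J\log J=o(n)$.

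\subsubsection{Sensitivity analysis}\label{sec:sens}

Let $\M_\Delta$ be the larger model in which the second-call probability $\pi_2$ is restricted only by
\[
E\big[\{\pi_2(Z_1,Z_2,U)-\pi(Z_2,U)\}^2\big]\le\Delta^2 .
\]

\begin{proposition}\label{prop:sens}
At a $c$-regular $P\in\M$, the identified set for $\theta$ in $\M_\Delta$ has length between $k\Lambda(\Delta)$ and $\Lambda(\Delta)$, where $k>0$ depends only on $c$.
The interval \eqref{eq:ci}, with $\delta+\Delta$ in place of $\delta$, has coverage at least $1-\alpha$ throughout $\M_\Delta$.
\end{proposition}

A violation of stableness of size $\Delta$ therefore costs as much as limiting the sample size to about $\Delta^{-2}$.

\section{Two illustrations}

\subsection{Always-responders}

Li et al.\ (2025) name always-responders as a threat to SOR.
Suppose that turnout is $0.6$, that one fifth of voters always respond, and that everyone else responds with probability $0.2$ at each call.
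Voters who respond at the first and second calls make up $0.216$ and $0.0768$ of the population.
The corresponding shares of nonvoters are $0.08$ and $0.064$.
SOR imputes shares $N_1$ and $N_0$ of nonresponding voters and nonvoters by solving
\[
\frac{0.216/(N_1+0.0768)}{0.08/(N_0+0.064)}=\frac{0.0768/N_1}{0.064/N_0},\qquad N_0+N_1=0.5632 .
\]
This gives $N_1\approx0.050$ and a turnout of about $0.34$.
The complete-case value is $0.67$.

Now add a second protocol that raises the ordinary response probability to $0.5$, and randomize equally between the two protocols at each call.
The function $w=(-10/3,\,16/3)$ has $b_w=1$ for both kinds of unit.
Thus $E\{Y\omega(w)\}=0.6$, and the observable identity $E\{\omega(w)\}=1$ certifies this value.
Since $\|w\|^2<20$, we have $\Lambda(\tau)\le40\tau$.
The interval \eqref{eq:ci} shrinks at the root-$n$ rate without being told that there are two kinds of unit.

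\subsection{Logistic responses with arbitrary heterogeneity}

Suppose that $\nu$ is uniform on $z_1,\ldots,z_J$, and that $\pi(z_j,U)=\expit(A_j+C)$ with distinct unknown $A_j$.
Section~\ref{sec:logit} shows that
\begin{equation}\label{eq:2J}
\Lambda(0)\le E\prod_{j=1}^J\{1-\pi(z_j,U)\}^2
\end{equation}
for every joint law of $(C,X,Y)$.
The right side is the nonresponse rate of a survey that tries every protocol twice on every unit.
Two re-randomized calls therefore give bounds at least as narrow as the worst-case bounds after those $2J$ calls.

If in addition $\pi\ge c$ and $|A_i-A_j|\ge h|i-j|/J$ for some $h>0$, then
\begin{equation}\label{eq:rate}
\Lambda(\tau)\le(1-c)^{2J}+M\tau\varrho^{2J},\qquad \varrho=4e(1+1/h).
\end{equation}
Choose $J=\lceil\log n/[4\log\{\varrho/(1-c)\}]\rceil$.
The length bound in Theorem~\ref{thm:ci} is then $O(n^{-r}\log n)$, where
\[
r=\frac{\log\{1/(1-c)\}}{2\log\{\varrho/(1-c)\}}>0 .
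\]
Honest intervals thus shrink polynomially, even when the response rate stays bounded away from one and the heterogeneity is continuous.

\section{Discussion}

Callbacks and randomized instruments supply complementary information.
The instrument provides a family of response probabilities from which weights can be built, and a re-randomized callback measures the squared error of those weights at the individual level.
Together they replace a functional-form assumption about nonrespondents with an observable quantity.

The approach has limits.
Individual stableness can be refuted but not confirmed, and answers are assumed to be accurate, so overreporting is not addressed.
Protocols with similar effects require large weights and may require very large samples.
Theorem~\ref{thm:opt} shows that this cost cannot be avoided without further assumptions.
Theorem~\ref{thm:call} concerns identification only, and optimal inference with unknown call effects remains open.
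We also do not know the smallest possible dependence on $J$ in Theorem~\ref{thm:ci}.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alho, J. M. (1990). Adjusting for nonresponse bias using logistic regression. \emph{Biometrika}, 77:617--624.

Bailey, M. A. (2024). \emph{Polling at a Crossroads}. Cambridge University Press.

Bailey, M. A. (2025). Countering non-ignorable nonresponse in survey models with randomized response instruments and doubly robust estimation. \emph{Political Analysis}, 33.

Behaghel, L., Cr\'epon, B., Gurgand, M., and Le Barbanchon, T. (2015). Please call again: Correcting nonresponse bias in treatment effect models. \emph{Review of Economics and Statistics}, 97:1070--1080.

Cai, T. T., Low, M. G., and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. \emph{Annals of Statistics}, 41:722--750.

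Chao, A. (1987). Estimating the population size for capture-recapture data with unequal catchability. \emph{Biometrics}, 43:783--791.

de Paula, \'A. and Tamer, E. (2026). Stochastic potential choices and outcomes. arXiv:2607.21413.

Dutz, D., Huitfeldt, I., Lacouture, S., Mogstad, M., Torgovitsky, A., and van Dijk, W. (2026). Selection in surveys: Using randomized incentives to detect and account for nonresponse bias. \emph{Review of Economic Studies}.

Fox, J. T., Kim, K., Ryan, S. P., and Bajari, P. (2012). The random coefficients logit model is identified. \emph{Journal of Econometrics}, 166:204--212.

Gallot, S. (1966). A bound for the maximum of a number of random variables. \emph{Journal of Applied Probability}, 3:556--558.

Greenshtein, E. and Ritov, Y. (2026). Empirical Bayes estimation of the mean of a function of the latent variable with applications to the treatment of nonresponse. arXiv:2607.07516.

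Harris, C., Eckhardt, J. T., and Goldfarb, B. (2024). Correcting nonresponse bias using panel data on data requests and responses. arXiv:2404.17693.

Kim, J. K. and Im, J. (2014). Propensity score adjustment with several follow-ups. \emph{Biometrika}, 101:439--448.

Kounias, E. G. (1968). Bounds for the probability of a union, with applications. \emph{Annals of Mathematical Statistics}, 39:2154--2158.

Li, X., Ying, N., Li, K. Q., Shi, X., and Miao, W. (2025). Correcting nonignorable nonresponse bias in turnout estimation using callback data. arXiv:2504.14169.

Link, W. A. (2003). Nonidentifiability of population size from capture-recapture data with heterogeneous detection probabilities. \emph{Biometrics}, 59:1123--1130.

Manski, C. F. (1989). Anatomy of the selection problem. \emph{Journal of Human Resources}, 24:343--360.

Miao, W., Geng, Z., and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105:987--993.

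Miao, W., Li, X., Zhang, P., and Sun, B. (2025). A stableness of resistance model for nonresponse adjustment with callback data. \emph{Journal of the Royal Statistical Society, Series B}, 87. arXiv:2112.02822.

Peress, M. (2010). Correcting for survey nonresponse using variable response propensity. \emph{Journal of the American Statistical Association}, 105:1418--1430.

Politz, A. and Simmons, W. (1949). An attempt to get the ``not at homes'' into the sample without callbacks. \emph{Journal of the American Statistical Association}, 44:9--31.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434.

Wang, X., Wang, C., Yu, T., and Li, P. (2026). Semiparametric inference for inequality measures under nonignorable nonresponse using callback data. arXiv:2601.10501.

\endgroup

\newpage
\appendix
\setcounter{equation}{0}
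\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\section*{Supplementary Material}

Section~\ref{sec:pert} constructs the alternative populations used in all the lower bounds.
Section~\ref{sec:proofs} proves the results of the main text.
We write $(p\otimes p)(z,z')=p(z)p(z')$, and $\|\cdot\|_2$ for the norm of $L^2(\nu\otimes\nu)$.

\section{Construction of least favorable populations}\label{sec:pert}

Suppose that the units in a cell are reweighted by $s^2$ and given the response curves $q/s$.
Relative to the original cell probability, the cell then has mass $E(s^2)$, first moment $E(sq)$ and second moment $E(q\otimes q)$.
We want to reduce the mass while preserving the two moments.
The natural direction is a least squares residual.
That residual may be unbounded, so the main difficulty is to keep $q/s$ between zero and one.

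\begin{lemma}\label{lem:1}
Let $p$ be a random curve with $c\le p\le1-c$, and let $\bar p=E(p)$.
For $\tau\ge0$, put $\lambda=\inf_w\{E(1-\langle w,p\rangle)^2+\tau\|w\|^2\}$.
There is $\epsilon_0>0$, depending only on $c$, with the following property.
For each $\epsilon\in(0,\epsilon_0]$, after adjoining independent random signs, there are a random variable $s\ne0$ and a random curve $q$ such that
\[
c/2\le q/s\le1-c/2,\qquad E(sq)=\bar p,\qquad \epsilon\lambda/2\le1-E(s^2)\le2\epsilon\lambda .
\]
Moreover, $d=E(q\otimes q)-E(p\otimes p)$ satisfies $|d|\le\epsilon$ and $\|d\|_2\le\epsilon\tau$.
\end{lemma}

\begin{proof}
Taking $w=0$ shows that $\lambda\le1$.
If $\lambda=0$, take $s=1$ and $q=p$.
Assume from now on that $\lambda>0$ and $\epsilon\le1/4$.

\emph{Step 1: the residual.}
There is a random variable $\xi$ such that, with $g=E(\xi p)$,
\begin{equation}\label{eq:res}
E(\xi)=\lambda,\qquad E(\xi^2)\le\lambda,\qquad \|g\|^2\le\tau\lambda,\qquad |g|\le\lambda^{1/2}.
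\end{equation}
For $\tau>0$, let $w$ be the minimizer and put $\xi=1-\langle w,p\rangle$.
The first-order condition is $g=\tau w$.
Hence $E(\xi)=E(\xi^2)+\langle w,g\rangle=\lambda$ and $\|g\|^2=\tau^2\|w\|^2\le\tau\lambda$.
For $\tau=0$, let $\xi$ be the residual from projecting $1$ onto the $L^2$ closure of $\{\langle w,p\rangle:w\in L^2(\nu)\}$.
Then $g=0$ almost everywhere and $E(\xi)=E(\xi^2)=\lambda$.
In both cases, $|g|\le E|\xi|\le\lambda^{1/2}$.

\emph{Step 2: the construction.}
Let $\sigma_1,\sigma_2$ be independent fair signs, independent of $(p,\xi)$.
Put
\[
\zeta=\sigma_1\epsilon^{1/2}\xi\,I(|\xi|>\epsilon^{-3/4}),\qquad
\beta=1-\{1-E(\zeta^2)\}^{1/2},\qquad \eta=\zeta-\beta .
\]
Then $0\le\beta\le E(\zeta^2)\le\epsilon\lambda$, and
\[
E(\eta\mid p,\xi)=-\beta,\qquad E(\eta^2)=E(\zeta^2)+\beta^2=2\beta .
\]
With $\rho=1+\beta\epsilon\lambda$, define
\[
s_0=1-\epsilon\xi+\eta+\sigma_2(\epsilon\lambda)^{1/2},\qquad
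s=s_0/\rho,\qquad
q=p+\eta\bar p+\sigma_2(\epsilon/\lambda)^{1/2}g .
\]

\emph{Step 3: the moments.}
Terms linear in $\sigma_2$ have mean zero.
Therefore
\begin{align*}
E(q\otimes q)&=E(p\otimes p)+\{E(\eta^2)-2\beta\}\,\bar p\otimes\bar p+(\epsilon/\lambda)\,g\otimes g,\\
E(s_0q)&=(\bar p-\epsilon g)-\beta\bar p-\beta(1-\epsilon\lambda)\bar p+2\beta\bar p+\epsilon g=\rho\bar p,\\
E(s_0^2)&=\{1-2\epsilon\lambda+\epsilon^2E(\xi^2)\}-2\beta(1-\epsilon\lambda)+2\beta+\epsilon\lambda .
\end{align*}
The first line gives $d=(\epsilon/\lambda)\,g\otimes g$, and \eqref{eq:res} yields both bounds on $d$.
The second line gives $E(sq)=\bar p$.
The third gives
\[
1-E(s^2)=\frac{\epsilon\lambda-\epsilon^2E(\xi^2)+(\beta\epsilon\lambda)^2}{\rho^2}.
\]
This lies in $[\epsilon\lambda/2,\,2\epsilon\lambda]$, because $1\le\rho\le1+\epsilon^2$ and $\epsilon\le1/4$.

\emph{Step 4: the range.}
On $\{|\xi|\le\epsilon^{-3/4}\}$ we have $\zeta=0$, so
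\[
|s_0-1|\le3\epsilon^{1/4},\qquad |q-p|\le2\epsilon^{1/4}.
\]
On the complement, $|\zeta|>\epsilon^{-1/4}$ and $\epsilon|\xi|=\epsilon^{1/2}|\zeta|$.
There, $|s_0-\zeta|\le2+\epsilon^{1/2}|\zeta|$ and $|q-\zeta\bar p|\le2$, so
\[
|s_0/\zeta-1|\le3\epsilon^{1/4},\qquad |q/\zeta-\bar p|\le2\epsilon^{1/4}.
\]
Thus, for $\epsilon_0$ small enough in terms of $c$ alone, $s\ne0$ and $q/s=\rho q/s_0$ is uniformly within $c/2$ of either $p$ or $\bar p$.
Both of these curves take values in $[c,1-c]$.
\end{proof}

\begin{lemma}\label{lem:2}
There is $\epsilon_1>0$, depending only on $c$, with the following property.
For every $c$-regular $P\in\M$, every $\tau\ge0$ and every $\epsilon\in(0,\epsilon_1]$, there is a $(c/2)$-regular $P'\in\M$ whose turnout satisfies
\[
|\theta'-\theta|\ge c\epsilon\Lambda(\tau)/2 .
\]
All the functions $\mu_v$ and $\kappa_v$ are the same under $P'$ and $P$, except for $\kappa_v$ in one cell.
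In that cell, $|\kappa'_v-\kappa_v|\le\epsilon$ and $\|\kappa'_v-\kappa_v\|_2\le\epsilon\tau$.
\end{lemma}

\begin{proof}
Since $M\le1/c$, some cell $v$ has $\lambda_v(\tau)\ge c\Lambda(\tau)$.
Apply Lemma~\ref{lem:1} to $p=\pi(\cdot,U)$ given $V=v$, with penalty $\tau/f(v)$, so that $\lambda=\lambda_v(\tau)/f(v)$.
Include the random signs in $U$, reweight this cell by $s^2$, and give its units the curves $q/s$.
Then $\mu_v$ is unchanged, and $\kappa_v$ changes by $f(v)d$, which obeys the stated bounds.
The cell loses mass $D\in[\epsilon\lambda_v(\tau)/2,\,2\epsilon]$.

Choose a cell $v'$ with the opposite value of $Y$.
With another independent fair sign $\sigma$, put $s'=1+\sigma\{D/f(v')\}^{1/2}$.
Reweight this cell by $s'^2$ and give its units the curves $\pi(\cdot,U)/s'$.
This preserves $\mu_{v'}$ and $\kappa_{v'}$ and adds mass $D$.

The result is a population in $\M$ with $|\theta'-\theta|=D$.
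Since $D\le2\epsilon$ and $|s'-1|\le(2\epsilon/c)^{1/2}$, it is $(c/2)$-regular when $\epsilon_1$ is small enough.
\end{proof}

\section{Proof of theorems and propositions}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:id}}

A mixture of two populations in $\M$ belongs to $\M$, since the mixture label can be included in $U$.
Hence $\Theta(P)$ is an interval.

Let $P'\in\M$ have the same observed-data distribution as $P$.
By \eqref{eq:obs}, it has the same $\ell_v(0)$, and by \eqref{eq:ell}, $f'(v)\ge\ell_v(0)$ for every $v$.
Summing over $\V_1$ and over $\V_0$ gives $\underline\theta\le\theta'\le\underline\theta+\Lambda(0)$.
If $\Lambda(0)=0$, both $f'(v)$ and $\ell_v(0)$ sum to one, so they are equal.
The probability of $\{R_2=0,V=v\}$ given the protocols then follows from \eqref{eq:obs} by subtraction.
This proves (i).

For (ii), apply Lemma~\ref{lem:2} with $\tau=0$ and $\epsilon=\epsilon_1$.
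By \eqref{eq:obs}, the resulting population has the same observed-data distribution as $P$.
\qed

\subsection{Proof of Theorem~\ref{thm:analytic}}\label{sec:pfan}

Fix a cell $v=(x,y)$, and let $N$ be the set of never-responders.
Let $Q$ be the law of $U$ restricted to $\{V=v\}\setminus N$.
Let $\xi$ be the residual from projecting $1$ onto the closure of $\{b_w:w\in L^2(\nu)\}$ in $L^2(Q)$, and define
\[
\psi(a)=\int\xi(u)F(a,u)\,dQ(u).
\]
By (b), dominated convergence and Morera's theorem, $\psi$ is holomorphic on the strip.

Since $\xi$ is orthogonal to every $b_w$, we have $\psi\{A(x,z)\}=0$ for $\nu$-almost every $z$.
By (a), $\psi$ has uncountably many zeros, so it vanishes identically.
Let $a\to\infty$ along the real line.
By (c) and dominated convergence, $\int\xi\,dQ=0$.
Orthogonality also gives $\int\xi^2dQ=\int\xi\,dQ$, so $\xi=0$.

Because $b_w=0$ on $N$, it follows that $\lambda_v(0)=P(V=v,\,U\in N)$.
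Summing over cells gives $\Lambda(0)=P(U\in N)$.
The outcomes of never-responders can be reassigned freely without changing the observed data.
Every point of $[\underline\theta,\underline\theta+\Lambda(0)]$ is therefore attained.
\qed

\subsection{Proof of Proposition~\ref{prop:once}}

Let $G_{v,z}$ be the law of $\pi(z,U)$ restricted to $\{V=v\}$, so that its mass is $f(v)$.
The observed-data distribution depends only on the moments $\int t^k\,dG_{v,z}(t)$ for $1\le k\le K$.
In the two specified cells, $G_{v,z}$ has a density that is bounded below on $[1/4,3/4]$ by a positive constant, uniformly in $z$.

The functions $1,t,\ldots,t^K$ are linearly independent.
Hence there is a bounded $\varphi$, supported on $[1/4,3/4]$, with $\int\varphi(t)\,dt=1$ and $\int t^k\varphi(t)\,dt=0$ for $1\le k\le K$.
For small $\epsilon>0$, add $\epsilon\varphi(t)\,dt$ to $G_{v,z}$ in the voter cell and subtract it in the nonvoter cell.
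The new measures are nonnegative, their masses do not depend on $z$, and their moments of orders $1,\ldots,K$ are unchanged.

To realize these measures by a population, give each unit a uniform rank within its cell.
Let its response probability at $z$ be the corresponding quantile of the normalized new measure.
This population has the same observed-data distribution, and its turnout is $\theta+\epsilon$.
\qed

\subsection{Proof of Theorem~\ref{thm:call}}

Fix $x$ and put $S=\exp(C)$.
For $a,b>0$, define $\Psi(a,b)\in\mathbb R^2$ under the true population by
\[
\Psi_y(a,b)=E\Big[I_{(x,y)}\Big\{1-\frac1{(1+aS)(1+bS)}\Big\}\Big],\qquad y=0,1 .
\]

\emph{Step 1: $\Psi(a,b)$ determines the unordered pair $\{a,b\}$.}
Suppose that $\Psi(a,b)=\Psi(a',b')$.
Put $d_1=a+b-a'-b'$ and $d_2=ab-a'b'$.
Subtracting gives
\[
E\{I_{(x,y)}\,m(S)(d_1+d_2S)\}=0,\qquad y=0,1,
\]
where $m(S)=S/\{(1+aS)(1+bS)(1+a'S)(1+b'S)\}$.
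Both $m(S)$ and $Sm(S)$ are positive and bounded.

Let $Q$ be the probability measure proportional to $I(X=x)m(S)\,dP$, and let $r(S)=P(Y=1\mid X=x,S)$.
The two equations say that $E_Q(d_1+d_2S)=0$ and $E_Q\{r(S)(d_1+d_2S)\}=0$.
Hence $d_2\,{\rm cov}_Q\{S,r(S)\}=0$.
This covariance is nonzero, because $S$ is nondegenerate and $r$ is strictly monotone.
Thus $d_2=0$, and then $d_1=0$.
The two pairs have the same sum and product, so they coincide.

\emph{Step 2: the kernels are identified.}
Let $H(z,t)\in\mathbb R^2$ have entries $P\{R_2=1,V=(x,y)\mid Z_1=z,Z_2=t\}$.
Put $a(z)=\exp A_1(x,z)$ and $b(z,t)=\exp A_2(x,z,t)$, so that $H(z,t)=\Psi\{a(z),b(z,t)\}$.

Let $P'$ satisfy Assumption~\ref{as:2} and have the same observed-data distribution as $P$.
In both populations, define $\mu_v$, $\kappa_v$ and $\ell_v$ from the first-call curves, so that \eqref{eq:ell} still holds.
Write $\mu$ and $\kappa$ for the vectors indexed by $v=(x,0),(x,1)$.
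By Fubini's theorem, continuity in $t$ and the full support of $Z_2$, for $\nu$-almost every $z$ we have $\mu'(z)=\mu(z)$ and $H'(z,t)=H(z,t)$ for all $t$.

Take two such protocols $z,\tilde z$ with $a(z)\ne a(\tilde z)$.
Almost every pair qualifies, because $A_1(x,Z_1)$ has no atoms.
Applying Assumption~\ref{as:2} to $P'$ in both orders gives doses $t$ and $\tilde t$ with
\[
H'(z,t)=\mu'(z)+\mu'(\tilde z)-\kappa'(z,\tilde z)=H'(\tilde z,\tilde t).
\]
It follows that $\Psi\{a(z),b(z,t)\}=\Psi\{a(\tilde z),b(\tilde z,\tilde t)\}$.
Since $a(z)\ne a(\tilde z)$, Step 1 forces $b(z,t)=a(\tilde z)$.
The common value is therefore
\[
\Psi\{a(z),a(\tilde z)\}=\mu(z)+\mu(\tilde z)-\kappa(z,\tilde z).
\]
Hence $\kappa'=\kappa$ almost everywhere.

\emph{Step 3: the cell probabilities are identified.}
The argument of Section~\ref{sec:pfan}, applied to the true first-call curves, gives $\lambda_v(0)=0$ for every $v$.
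Therefore $f'(v)\ge\ell'_v(0)=\ell_v(0)=f(v)$.
Both sides sum to one over $v$, so $f'=f$.
\qed

\subsection{Proof of Theorem~\ref{thm:opt}}

We first record that
\begin{equation}\label{eq:elem}
\Lambda(t\tau)\le t\Lambda(\tau)\quad(t\ge1),\qquad \Lambda(\tau)\ge\tau/2\quad(0<\tau\le1).
\end{equation}
The first inequality follows from the definition.
For the second, $|b_w|\le\|w\|$ gives
\[
\lambda_v(\tau)\ge\min_{u\ge0}\{f(v)(1-u)_+^2+\tau u^2\}=\frac{f(v)\tau}{f(v)+\tau}\ge\frac{f(v)\tau}2 .
\]

\emph{Lower bound.}
Let $\tau=n^{-1/2}$, and take $P'$ from Lemma~\ref{lem:2}.
Given the protocols, only two observable probabilities differ between $P$ and $P'$.
They are the probability of a second-call response in the perturbed cell and the probability of nonresponse.
Each changes by $\pm(\kappa'_v-\kappa_v)$, and each is at least $c^3$ under $P$.
The $\chi^2$ divergence for one observation is thus at most $2\epsilon^2/(c^3n)$.
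For $n$ observations it is at most $\exp(2\epsilon^2/c^3)-1$.

Choose $\epsilon$, depending only on $(c,\alpha)$, so that the total variation distance between the two sample distributions is at most $(1-2\alpha)/2$.
Under $P$, an honest interval then contains both $\theta$ and $\theta'$ with probability at least $(1-2\alpha)/2$.
Its expected length is at least $(1-2\alpha)c\epsilon\Lambda(\tau)/4$.

\emph{Upper bound.}
With $\tau=n^{-1/2}$, let $w_v$ attain $\lambda_v(\tau)$ under $P$, and treat these functions as fixed.
Put
\[
T_y=\sum_{v\in\V_y}I_v\,\omega(w_v),\qquad \Sigma=\sum_{v\in\V}(1+3\|w_v\|^2).
\]
At every population in $\M$, \eqref{eq:key} gives $E(T_1)\le E(Y)\le1-E(T_0)$.
Also, by \eqref{eq:weight} and $|\bar w|\le\|w\|$,
\[
[E\{\omega(w)^2\}]^{1/2}\le(2+\|w\|)\|w\|+\|w\|^2\le1+3\|w\|^2 .
\]
Hence $T_0$, $T_1$ and $T_0+T_1$ each have standard deviation at most $\Sigma$.
Put $u=(2/\alpha)^{1/2}\tau\Sigma$.
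By Chebyshev's inequality, the interval $[\hat E(T_1)-u,\ 1-\hat E(T_0)+u]$ is honest.

Under $P$, we have $0\le1-E(T_0+T_1)\le\Lambda(\tau)$.
The expected length is therefore at most $\Lambda(\tau)+\tau\Sigma+2u$.
Finally, \eqref{eq:elem} and $M\le1/c$ give $\tau\Sigma\le M\tau+3\Lambda(\tau)\le(2/c+3)\Lambda(\tau)$.

\emph{The root-$n$ case.}
If functions $w_v$ with $b_{w_v}=1$ on $\{V=v\}$ exist, then $\Lambda(\tau)\le\tau\sum_v\|w_v\|^2$.
Conversely, suppose that $\Lambda(n^{-1/2})=O(n^{-1/2})$.
Then in each cell the minimizers are bounded in $L^2(\nu)$, and $E\{I_v(1-b_w)^2\}\to0$ along them.
A subsequence converges weakly to some $w_v$.
The functional $w\mapsto E\{I_v(1-b_w)^2\}$ is convex and continuous, hence weakly lower semicontinuous, so it vanishes at $w_v$.
\qed

\subsection{Proof of Theorem~\ref{thm:ci}}

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6).
Let $W_i$ be independent, centered $d_1\times d_2$ random matrices with operator norm at most $B$.
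Suppose that $\sum_iE(W_iW_i^\T)$ and $\sum_iE(W_i^\T W_i)$ both have operator norm at most $\sigma^2$.
Then
\[
P\Big(\Big\|\sum_iW_i\Big\|_{\rm op}\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{\sigma^2+Bt/3}\Big).
\]

Let $\phi(z)\in\mathbb R^J$ have entries $J^{1/2}I(z=z_j)$, and put $\bar\phi=E\{\phi(Z_1)\}$.
Then $|\phi|^2=J$, $|\bar\phi|=1$, and $E\{\phi(Z_1)\phi(Z_1)^\T\}$ is the identity.
Every $w$ equals $a^\T\phi$ for a vector $a$ with $|a|=\|w\|$.
By \eqref{eq:weight},
\[
I_v\,\omega(w)=a^\T G_v\binom1a,\qquad G_v=I_v\,\phi(Z_1)h^\T,\qquad
h=R_1\binom{2}{-\bar\phi}+(R_2-R_1)\binom{0}{\phi(Z_2)} .
\]
We have $|h|^2\le\max(5,J)\le5J$ and $\|E(hh^\T)\|_{\rm op}\le6$.
Consequently, $\|G_v-E(G_v)\|_{\rm op}\le2\sqrt5J\le9J/2$, and both $E(G_vG_v^\T)$ and $E(G_v^\T G_v)$ have norm at most $6J$.
Centering can only reduce these last two norms.

Apply the inequality with $\sigma^2=6Jn$, $B=9J/2$ and $t=(2\sigma^2L)^{1/2}+2BL/3=n\delta$, and take a union bound over cells.
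With probability at least $1-\alpha$,
\begin{equation}\label{eq:event}
\big|\hat E\{I_v\omega(w)\}-E\{I_v\omega(w)\}\big|\le\delta(1+\|w\|^2)\quad\text{for all $v$ and $w$}.
\end{equation}
This step does not use Assumption~\ref{as:1}.

On this event, \eqref{eq:key} and \eqref{eq:ell} give $\ell_v(2\delta)-2\delta\le\hat\ell_v\le f(v)$.
The interval therefore contains $\theta$ and has length at most $\Lambda(2\delta)+2M\delta$.

If $JL\le n$, then $1\le2\delta n^{1/2}\le13(JL)^{1/2}$, and \eqref{eq:elem} bounds this length by $13(1+2M)(JL)^{1/2}\Lambda(n^{-1/2})$.
If $JL>n$, then \eqref{eq:elem} gives $1\le2(JL)^{1/2}\Lambda(n^{-1/2})$.
The stated bound follows in both cases.
\qed

\subsection{Proof of Proposition~\ref{prop:sens}}

For a population in $\M_\Delta$, the mean $E\{I_v\omega(w)\}$ differs from $E[I_v\{1-(1-b_w)^2\}]$ by
\[
E\big[I_v\,w(Z_1)w(Z_2)\{1-\pi(Z_1,U)\}\{\pi_2(Z_1,Z_2,U)-\pi(Z_2,U)\}\big].
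\]
By the Cauchy--Schwarz inequality, this is at most $\Delta\|w\|^2$ in absolute value.
Hence
\[
f(v)\ge E\{I_v\omega(w)\}-\Delta\|w\|^2\quad\text{for all $v$ and $w$}.
\]
Together with \eqref{eq:event}, this proves the coverage statement.
It also shows that any population in $\M_\Delta$ with the observed-data distribution of $P$ has cell probabilities at least $\ell_v(\Delta)$.
This proves the upper bound on the length.

For the lower bound, take $P'$ from Lemma~\ref{lem:2} with $\tau=\Delta$ and $\epsilon=\min(\epsilon_1,c^3/8)$.
In the perturbed cell $v$, change the second-call probability to
\[
\pi_2'(z,z',U)=\pi'(z',U)+\frac{\kappa'_v(z,z')-\kappa_v(z,z')}{f'(v)-\mu_v(z)} .
\]
The denominator is the mass of first-call nonrespondents in this cell, and it is at least $c^2/4$.
The added term is therefore at most $c/2$ in absolute value, and its root mean square is at most $\Delta$.
The modified population lies in $\M_\Delta$.
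By \eqref{eq:obs}, it has exactly the observed-data distribution of $P$, and its turnout differs from $\theta$ by at least $c\epsilon\Lambda(\Delta)/2$.
Mixtures with $P$ attain all intermediate values.
\qed

\subsection{Proof of \eqref{eq:2J} and \eqref{eq:rate}}\label{sec:logit}

Put $a_j=\exp(A_j)$ and $S=\exp(C)$, so that $1-\pi(z_j,U)=(1+a_jS)^{-1}$.
Partial fractions give
\[
\prod_{j=1}^J\frac1{1+a_jS}=\sum_{j=1}^J\frac{u_j}{1+a_jS},\qquad u_j=\prod_{i\ne j}\frac1{1-a_i/a_j}.
\]
Setting $S=0$ shows that $\sum_ju_j=1$.
The choice $w(z_j)=Ju_j$ therefore has
\[
1-b_w(U)=\prod_{j=1}^J\{1-\pi(z_j,U)\}.
\]
Using this $w$ in every cell proves \eqref{eq:2J}.

For \eqref{eq:rate}, use $|1-e^t|^{-1}\le1+1/|t|$ and $J^{J-1}/(J-1)!\le e^J$ to obtain
\[
|u_j|\le\frac{\{(1+1/h)J\}^{J-1}}{(j-1)!\,(J-j)!}\le\frac{\{2(1+1/h)J\}^{J-1}}{(J-1)!}\le\{2e(1+1/h)\}^J .
\]
Since $J\le2^J$, it follows that $\|w\|^2=J\sum_ju_j^2\le\varrho^{2J}$.
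Finally, $\pi\ge c$ gives $(1-b_w)^2\le(1-c)^{2J}$, which proves \eqref{eq:rate}.
\qed

\end{document}
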